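# Bregman Distance and the Exponential Formula in Hilbert Spaces: An Exact Condition on the Gauge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which gauges $\varphi$ the resolvents $R_\tau=(J_\varphi+\tau A)^{-1}J_\varphi$ of a maximal monotone operator $A$ in a Hilbert space generate a semigroup through the exponential formula $\lim_n R_{t/n}^n x$. The gauges are assumed locally bi-Lipschitz on $(0,\infty)$. The domain of $A$ is assumed to stay away from the origin, and its affine hull to have an element of least norm, which is automatic in finite dimension. In every dimension from three to infinity, the formula holds for all such operators if and only if $\varphi^{-1}$ satisfies an explicit divergence condition. Under this condition the convergence is strong, with no compactness assumption, and the limit is the unique integral solution of $(J_\varphi u)'+Au\ni0$. Otherwise convergence and uniqueness both fail, already for a convex function on $\mathbb R^3$. If the gauge also behaves like a power at zero, the origin may belong to the domain. In particular, the formula holds for every generalized duality mapping $J_p$ of a Hilbert space and every maximal monotone operator whose domain contains $0$.

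## 1. Introduction

Throughout, $H$ is a real Hilbert space and $A:H\to2^H$ is a maximal monotone operator with domain $\mathcal D(A)$. A *gauge* $\varphi$ is an increasing homeomorphism of $[0,\infty)$. We put $\psi=\varphi^{-1}$, $\Phi(t)=\int_0^t\varphi$ and $\Psi(t)=\int_0^t\psi$. The *duality mapping* and the *Bregman distance* are
$$J_\varphi x=\frac{\varphi(\|x\|)}{\|x\|}\,x,\qquad D_\varphi(z,x)=\Phi(\|z\|)+\Psi(\|J_\varphi x\|)-\langle z,J_\varphi x\rangle, \tag{1}$$
with $J_\varphi0=0$. For $\varphi(t)=t^{p-1}$, $p>1$, one writes $J_p$. The *$\varphi$-resolvent*
$$R_\tau=(J_\varphi+\tau A)^{-1}J_\varphi,\qquad \tau>0, \tag{2}$$
is single-valued and defined on all of $H$ [1, Lemma 7 and Proposition 24].

Kuo and Sahu [1], building on Bauschke, Borwein and Combettes [2], studied these resolvents in Banach spaces and obtained a projection algorithm that works for every gauge. We study the plain iteration of $R_\tau$, for which the choice of gauge turns out to be decisive. This iteration is the implicit Euler scheme for
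$$\frac{d}{dt}J_\varphi u+Au\ni0,\qquad u(0)=x\in\overline{\mathcal D(A)}. \tag{3}$$
For $\varphi(t)=t$, the theorems of Kōmura [3] and Crandall and Liggett [4] show that (3) is well posed and is solved by the *exponential formula*
$$S(t)x=\lim_{n\to\infty}R_{t/n}^n\,x. \tag{4}$$
For other gauges the resolvents need not be nonexpansive, and those proofs do not apply.

Three lines of work come closest to this problem.

- The theory of doubly nonlinear equations [5, 6] obtains solutions by compactness. Its general uniqueness results require one of the two operators to be linear.
- Uniqueness for rate-independent systems [7, 8] uses a Lipschitz Hessian of the energy and the finite length of solutions.
- Aubin-Frankowski, Sodini and Stefanelli [9] treat gradient flows with general costs, including Bregman distances. Their contraction and error estimates require a symmetric cost, which excludes nonlinear gauges.

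For $A=\partial f$, equation (3) is a mirror flow; see also [10].

We work with the following two standing conditions.

**(G)** The functions $\varphi$ and $\psi$ are locally Lipschitz on $(0,\infty)$.

**(D)** The affine hull of $\mathcal D(A)$ has an element of least norm.

Condition (D) holds if the affine hull is closed or contains $0$. Thus it holds if $\dim H<\infty$, if $\mathcal D(A)$ has an interior point, or if $0\in\mathcal D(A)$.

For $c>\delta>0$, let $\Lambda$ be the affine function that agrees with $\psi$ at $c\pm\delta$, and put
$$\kappa(c,\delta)=1+\delta^{-2}\max_{|s-c|\le\delta}|\psi(s)-\Lambda(s)|. \tag{5}$$
This is a rescaled form of Jones' $\beta$-numbers [11]. Our criterion is the following.

**(O)** For every sequence $\{c_k\}$ with a positive limit and $\sum_k|c_{k+1}-c_k|<\infty$, the series $\sum_k1/\kappa(c_k,2^{-k})$, taken over large $k$, diverges.

Assume (G). We prove that (O) implies (4) and uniqueness for (3), for every $A$ satisfying (D) and $0\notin\overline{\mathcal D(A)}$ (Theorem 10). If (O) fails and $\dim H\ge3$, both conclusions fail for a subdifferential in this class (Theorem 13). Hence the criterion is the same in $\mathbb R^3$ and in $\ell^2$. It holds for some nondifferentiable gauges and fails for some continuously differentiable ones.

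The positive result also covers all operators with $0\in\mathcal D(A)$ if we add one more condition.

**(V)** The gauge is $C^2$ on some interval $(0,t_0)$. As $t\downarrow0$, we have $t\varphi'(t)/\varphi(t)\to\alpha\in(0,\infty)$ and $t^2\varphi''(t)/\varphi(t)\to\alpha(\alpha-1)$.

The positive result needs no compactness, no gradient structure and no bound on the length of trajectories. After multiplication by a weight, the asymmetry of $D_\varphi$ depends only on the norms of its arguments, and under (D) the norm of a trajectory has bounded variation. Weighted Bregman distances occur in another context in [12]. Our comparison of two iterations with a quadratic time penalty adapts the method of [4, 13]. The argument at the origin is modeled on Nagumo's uniqueness theorem [14], and the separated time scales in the counterexample are in the spirit of Hundal [15].

Section 2 collects a priori estimates. Section 3 symmetrizes the Bregman distance, and Section 4 compares two trajectories. The main theorems and examples are in Section 5.

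## 2. Preliminaries

We write $J=J_\varphi$ and $D=D_\varphi$. To a point $x$ we attach
$$w=Jx,\qquad r=\|x\|,\qquad \rho=\|w\|,\qquad \theta=\rho/r\quad(x\ne0),$$
and we call $\rho$ its *radius*. Indices and bars are inherited by these symbols. On bounded sets, $J$ and $J^{-1}$ are uniformly continuous, and $D(z_n,x_n)\to0$ if and only if $\|z_n-x_n\|\to0$. The letter $C$ denotes positive constants that may change from line to line.

**Definition 1.** A *proximal trajectory* with step $\tau$ is a function $u(t)=x_i:=R_\tau^ix_0$ for $i\tau\le t<(i+1)\tau$, where $x_0\in\overline{\mathcal D(A)}$. Following Bénilan [16], an *integral solution* is a continuous $u:[0,\infty)\to\overline{\mathcal D(A)}$ such that
$$D(z,u(t))-D(z,u(s))\le\int_s^t\langle z-u(\sigma),a\rangle\,d\sigma\qquad(s\le t,\ a\in Az). \tag{6}$$
A *trajectory* is a function of either kind.

If $Ju$ is locally absolutely continuous and (3) holds almost everywhere, the chain rule and monotonicity give (6).

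For a proximal trajectory, put $a_i=(w_{i-1}-w_i)/\tau\in Ax_i$. Convexity of $\Psi(\|\cdot\|)$ gives
$$D(z,x_i)-D(z,x_{i-1})\le\tau\langle z-x_i,a_i\rangle\qquad(z\in H). \tag{7}$$
If $a\in Az$, we may replace $a_i$ by $a$ in (7). Monotonicity also gives
$$D(x_{i+1},x_i)\le\langle x_{i+1}-x_i,\;w_i-w_{i-1}\rangle. \tag{8}$$

**Lemma 2.** *Let $T>0$. In (i) and (ii), consider all trajectories that start in a fixed bounded set and, if proximal, have a sufficiently small step.*

(i) *They are uniformly bounded on $[0,T]$.*

(ii) *Assume (G) and (D), and let $\rho_0>0$. The variation of the radius is uniformly bounded on subintervals of $[0,T]$ where $\rho\ge\rho_0$.*

(iii) *If $a\in A0$, then $\rho(t)-\|a\|t$ is nonincreasing along every integral solution, and along the grid of every proximal trajectory.*

*Proof.* (i) Fix $a\in Az$. For $\xi\ge0$ define $b(\xi)\ge\|z\|$ by $\int_{\|z\|}^{b(\xi)}(s-\|z\|)\,d\varphi(s)=\xi$, and put $F=1+\|z\|+b$. Then $\|x-z\|\le F(D(z,x))$. The substitution $s=b(\xi)$ shows that $\int^\infty d\xi/F=\infty$. For integral solutions, the claim now follows from (6).

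For proximal trajectories, put $\xi_i=D(z,x_i)$ and choose $\xi^*$ with $\int_{\xi_0}^{\xi^*}d\xi/F>2T\|a\|$. The inequality
$$\langle x_i-z,w_i\rangle\le\langle x_i-z,w_{i-1}-\tau a\rangle \tag{9}$$
bounds $x_i$ in terms of $x_{i-1}$, uniformly for $\tau\le1$. So, while $\xi_{i-1}\le\xi^*$, (7) gives $\xi_i\le\xi_{i-1}+C\tau$. For small $\tau$ this implies $F(\xi_i)\le2F(\xi_{i-1})$. Using (7) again, we get $\int_{\xi_{i-1}}^{\xi_i}d\xi/F\le2\tau\|a\|$. The level $\xi^*$ is therefore not reached by time $T$.

(ii) Write the element of least norm as $x^\circ=\sum_k\alpha_kz_k$, a finite affine combination of points of $\mathcal D(A)$. By (i), (6) and (7), each $D(z_k,u(t))$ is bounded and becomes nonincreasing after subtraction of $Ct$ (along the grid in the proximal case). It therefore has bounded variation. Since $\langle x^\circ,x\rangle=\|x^\circ\|^2$ on $\overline{\mathcal D(A)}$,
$$\sum_k\alpha_kD(z_k,x)=\text{const}+\Psi(\rho)-\|x^\circ\|^2\rho/\psi(\rho).$$
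The derivative in $\rho$ is $r-\|x^\circ\|^2/r+\|x^\circ\|^2\rho\psi'(\rho)/r^2$. In the range under consideration $r\ge\|x^\circ\|$, so this derivative has a positive lower bound.

(iii) Take $z=0$ in (9) or in (6). In the second case, the upper right Dini derivative of $\rho$ is at most $\|a\|$ wherever $\rho>0$. □

**Lemma 3.** (i) *If $0<\delta\le h<c/2$, there is $c'\in[c-h,c+h]$ with $\kappa(c',\delta)\ge\kappa(c,h)/10$.*

(ii) *Assume (O). Let $K\subset(0,\infty)$ be compact, $2^{-k_1}<\min K$ and $C_*>0$. If $k_2$ is large enough, then all $c_{k_1},\dots,c_{k_2}\in K$ satisfy*
$$\sum_k|c_{k+1}-c_k|+\sum_k1/\kappa(c_k,2^{-k})>C_*.$$

*Proof.* (i) Let $B$ be the maximum of $\kappa(c',\delta)-1$ over $c'\in[c-h,c+h]$. Divide this interval into $n\le4h/\delta$ equal pieces of length at most $\delta$. The second differences of $\psi$ at the nodes are at most $4B\delta^2$ in absolute value. Hence, at the nodes, $\psi$ is within $4B\delta^2n^2/8\le8Bh^2$ of its chord. On each piece, $\psi$ is within $2B\delta^2$ of its linear interpolant. Thus $\kappa(c,h)-1\le10B$.

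(ii) Otherwise, a diagonal argument and the continuity of $\kappa(\cdot,2^{-k})$ produce a sequence violating (O). □

## 3. Bregman Distance and Its Symmetrization

For nonzero $x,\bar x$, put $\Xi=\rho\bar\rho-\langle w,\bar w\rangle$. Then $\frac12\|w-\bar w\|^2=\Xi+\frac12(\rho-\bar\rho)^2$, and (1) yields
$$E(\bar x,x):=\bar\theta\,D(\bar x,x)=\Xi+\bar\theta\int_{\bar\rho}^{\rho}\big(\psi(s)-\psi(\bar\rho)\big)\,ds. \tag{10}$$
The term $\Xi$ is symmetric, and the other term depends only on the radii. We replace the latter by a symmetric, locally Lipschitz function $Q(\rho,\bar\rho)\ge0$, and write
$$G(x,\bar x)=\Xi+Q(\rho,\bar\rho),\qquad \Delta(\rho,\bar\rho)=\partial_\rho Q(\rho,\bar\rho)-\bar\theta\big(\psi(\rho)-\psi(\bar\rho)\big).$$
It follows that
$$G(x_1,\bar x)-G(x_0,\bar x)=E(\bar x,x_1)-E(\bar x,x_0)+\int_{\rho_0}^{\rho_1}\Delta(\rho,\bar\rho)\,d\rho. \tag{11}$$

We need two choices of $Q$. For the first, assume (G) and fix a compact interval $I\subset(0,\infty)$. Extend $\psi$ from $[\frac12\min I,\ 2+\max I]$ to an increasing bi-Lipschitz function on $\mathbb R$. In Lemma 4, $\psi$ and $\kappa$ refer to this extension. In particular, $\kappa(c,h)\le1+C/h$.

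**Lemma 4.** *For each $\delta>0$ one can choose $Q$ so that, for radii in $I$, the quantities $E$, $G$ and $\|w-\bar w\|^2$ are comparable, and for almost every $\rho$,*
$$|\Delta(\rho,\bar\rho)|\le Ch^2\kappa(c,h),\qquad c=\frac{\rho+\bar\rho}2,\quad h=\sqrt{\delta^2+(\rho-\bar\rho)^2}. \tag{12}$$
*The constants do not depend on $\delta$.*

*Proof.* Let $\chi$ be a smooth probability density supported in $[-1,1]$. Define
$$M(c,h)=\int\psi'(c+hs)\chi(s)\,ds=-\frac1{h^2}\int\psi(s)\,\chi'\Big(\frac{s-c}h\Big)ds,$$
$$Q=\tfrac14(\theta+\bar\theta)\,M(c,h)\,(\rho-\bar\rho)^2 .$$
Since $1/C\le M\le C$, comparability follows from (10).

Let $M_0$ be the slope of the chord of $\psi$ over $[c-h,c+h]$, and let $e$ be the maximal deviation of $\psi$ from that chord. For an affine function, the formula for $M$ returns its slope, whatever $c$ and $h$ are. Subtracting the chord therefore gives
$$|M-M_0|\le Ce/h,\qquad |\nabla M|\le Ce/h^2.$$
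Also $|\psi(\rho)-\psi(\bar\rho)-M_0(\rho-\bar\rho)|\le2e$. As $\theta$ is a Lipschitz function of $\rho\in I$, differentiation of $Q$ gives $|\Delta|\le C(h^2+e)$. □

For the second choice, put $\ell=\log\rho$ and $g(\ell)=\log\psi(e^\ell)$. Let
$$y=\log(r/\bar r),\qquad \mu=\int_0^1g'\big(\bar\ell+s(\ell-\bar\ell)\big)\,ds,$$
so that $y=\mu(\ell-\bar\ell)$.

**Lemma 5.** *Assume (V), and let $Q=\rho\bar\rho(\cosh y-1)/\mu$. There is $\vartheta\in(0,1)$ such that, for all sufficiently small $\rho$ and $\bar\rho$,*
$$1/C\le\mu\le C,\qquad|\partial_\ell\mu|\le C,\qquad -CQ\le\rho\,\Delta(\rho,\bar\rho)\le\vartheta Q. \tag{13}$$

*Proof.* Condition (V) says that $g'\to1/\alpha$ and $g''\to0$ as $\ell\to-\infty$. Hence, uniformly as $\rho,\bar\rho\to0$,
$$\mu\to1/\alpha,\qquad\partial_\ell\mu\to0,\qquad|g'(\ell)-\mu|\le o(1)\min\{1,|y|\}.$$
Using $\bar\theta(r-\bar r)=\bar\rho(e^y-1)$, we compute
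$$\rho\Delta=Q\Big(1-\mu-\frac{\partial_\ell\mu}\mu\Big)+\rho\bar\rho\,\Big(\frac{g'(\ell)}\mu-1\Big)\sinh y.$$
Since $|\sinh y|\min\{1,|y|\}\le3(\cosh y-1)$, this equals $(1-1/\alpha+o(1))Q$. □

## 4. Comparison of $\varphi$-Resolvent Iterations

Let $u$ be a proximal trajectory with step $\tau$, and let $\bar u$ be any trajectory. We consider finite *chains* $x_i=u(i\tau)$ and $\bar x_j=\bar u(j\bar\tau)$. Here $\bar\tau$ is the step of $\bar u$ if $\bar u$ is proximal. If $\bar u$ is an integral solution, we choose $\bar\tau$ last, as small as needed.

Apply (7) to $u$ with $z=\bar x_j$. Apply (7) or (6) to $\bar u$ with the pair $(x_i,a_i)$. Adding the results, we obtain for $i,j\ge1$
$$\frac{D(\bar x_j,x_i)-D(\bar x_j,x_{i-1})}\tau+\frac{D(x_i,\bar x_j)-D(x_i,\bar x_{j-1})}{\bar\tau}\le\eta. \tag{14}$$
In the proximal case $\eta=0$. In the other case $\eta\ge0$ can be made arbitrarily small, by the uniform continuity of $\bar u$.

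Suppose the radii lie in a fixed compact subset of $(0,\infty)$ and the times are bounded. Give each chain its own *clock*,
$$s_i=\sum_{k=1}^i\frac{\tau}{\theta_k},\qquad\bar s_j=\sum_{k=1}^j\frac{\bar\tau}{\bar\theta_k}.$$
Real time is then the integral of $\theta$ with respect to the clock. Let $\Sigma$ bound both clocks. For $\beta\ge1$ set
$$\lambda_{ij}=1+\beta(s_i-\bar s_j)^2+\frac{s_i+\bar s_j}\Sigma,\qquad G_{ij}=G(x_i,\bar x_j),\qquad P_{ij}=\frac{G_{ij}}{\lambda_{ij}}.$$

**Lemma 6.** *Fix $\beta$, and let the steps be sufficiently small. Suppose $i,j\ge1$ and $P_{ij}\ge\Sigma\eta\theta_i\bar\theta_j$. Then, after possibly interchanging the two chains, $q=\lambda_{i-1,j}/\lambda_{ij}$ satisfies*
$$E(\bar x_j,x_i)-E(\bar x_j,x_{i-1})\le(1-q)G_{ij}, \tag{15}$$
$$qG_{ij}\le G_{i-1,j}+\int_{\rho_{i-1}}^{\rho_i}\Delta(\rho,\bar\rho_j)\,d\rho. \tag{16}$$
*Moreover, $q\to1$ uniformly as the steps tend to zero.*

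*Proof.* Put $d=s_i-s_{i-1}$ and $\bar d=\bar s_j-\bar s_{j-1}$. For small steps,
$$\frac{\lambda_{ij}-\lambda_{i-1,j}}d+\frac{\lambda_{ij}-\lambda_{i,j-1}}{\bar d}=\frac2\Sigma-\beta(d+\bar d)\ge\frac1\Sigma.$$
Multiplying (14) by $\theta_i\bar\theta_j$ gives
$$\frac{E(\bar x_j,x_i)-E(\bar x_j,x_{i-1})}d+\frac{E(x_i,\bar x_j)-E(x_i,\bar x_{j-1})}{\bar d}\le\frac{P_{ij}}\Sigma.$$
So one of these two differences of $E$ is at most $P_{ij}$ times the corresponding difference of $\lambda$. This is (15), and (16) follows from (11). The last assertion is clear from the definition of $\lambda_{ij}$. □

We call the passage from $(i,j)$ to the neighbor selected by Lemma 6 a *backward step*. Note that $qG_{ij}/G_{i-1,j}=P_{ij}/P_{i-1,j}$.

**Proposition 7.** *Assume (G), (O) and (D). Let $x\in\overline{\mathcal D(A)}$, $0<\rho_0<\|Jx\|$ and $T,\varepsilon>0$. There is $\zeta>0$ with the following property. If $u$ and $\bar u$ start within $\zeta$ of $x$, and their steps are at most $\zeta$, then*
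$$\|Ju(t)-J\bar u(\bar t)\|\le\varepsilon$$
*whenever $t,\bar t\le T$, $|t-\bar t|\le\zeta$, and the two radii are at least $\rho_0$ on $[0,t]$ and $[0,\bar t]$, respectively.*

*Proof.* Stop each chain at time $T$, or just before its radius falls below $\rho_0$. By Lemma 2, the radii have bounded variation and lie in an interval $I=[\rho_0,\rho_1]$ with $\rho_1>\|Jx\|$. The constants $C$ below depend only on these bounds, $T$ and $\varphi$.

We first show that, for a suitable $\beta$ and all small $\zeta$,
$$p_{ij}:=\|w_i-\bar w_j\|^2/\lambda_{ij}\le\varepsilon^2\qquad\text{for all }i,j. \tag{17}$$

*Step 1. Scales and boundary values.* Put $h_0=\min\{1,\rho_0/8\}$. Choose $k_0$ with $2^{-k_0}\le\min\{\varepsilon,h_0\}$, and let $\delta_n=2^{-k_0-nN}$ for $0\le n\le n_0$. The integers $N$ and $n_0$ will be fixed below, independently of $\beta$ and $\zeta$.

For $z\in\mathcal D(A)$ near $x$, (7) and Lemma 4 give
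$$\|w_i-\bar w_0\|^2\le C\big(D(z,x_0)+D(z,\bar x_0)\big)+C_zs_i.$$
The same holds with the chains interchanged. Also $s/(1+\beta s^2)\le\beta^{-1/2}$. Choosing first $z$, then $\beta$, then $\zeta$, we arrange that $p_{ij}\le\delta_{n_0}^2$ whenever $i=0$ or $j=0$.

*Step 2. A backward walk.* Suppose (17) fails at some point. Starting there, we walk in stages $n=1,\dots,n_0$. In stage $n$ we use the function $Q$ of Lemma 4 with $\delta=\delta_n$, and make backward steps as long as $p_{ij}>\delta_n^2$. By Step 1 the indices are then positive. Lemma 6 applies when $\eta$ is small.

Consider such a step, say from $(i,j)$ to $(i-1,j)$. Since $q$ is close to $1$, (15) implies $E(\bar x_j,x_i)\le2E(\bar x_j,x_{i-1})$. Thus $p_{ij}\le Cp_{i-1,j}$. Since $\|w_i-\bar w_j\|>\delta_n$, it also implies $h^2\le CG_{i-1,j}$ in (12), for every $\rho$ between $\rho_{i-1}$ and $\rho_i$. By (16),
$$P_{ij}\le P_{i-1,j}\big(1+C\kappa(c,h)\,|\rho_i-\rho_{i-1}|\big), \tag{18}$$
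where $h\ge\delta_n$, and $[c-h,c+h]$ contains both $\bar\rho_j$ and a point between $\rho_{i-1}$ and $\rho_i$.

Stage $n$ therefore starts with $p\ge\delta_{n-1}^2/C$ and ends with $\delta_n^2/C\le p\le\delta_n^2$. Fix $N$, depending only on $C$, so large that $P$ decreases by a factor of at least $e$ in every stage.

*Step 3. Contradiction with (O).* Let $L_n$ be the sum of the absolute increments of both radii in stage $n$. Then $\sum_nL_n\le C$. Let $K_n$ be the interval spanned by the radii of the first chain in that stage. Its length is at most $L_n$, and it meets $K_{n+1}$.

By (18), there is an interval $[c-h,c+h]$ that meets $K_n$ and satisfies
$$h\ge\delta_n,\qquad\kappa(c,h)\ge\frac1{CL_n}.$$
For $k_0+nN\le k<k_0+(n+1)N$ we choose $c_k$ as follows.

- If $h\le h_0$, then $h\le C/\kappa(c,h)\le CL_n$, and we take $c_k\in[c-h,c+h]$ from Lemma 3(i) with $\delta=2^{-k}$.
- If $h>h_0$, then $\kappa(c,h)\le C$, so $L_n\ge1/C$, and we take any $c_k\in K_n$.

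In both cases $c_k\in[\rho_0-h_0,\rho_1+h_0]$ and
$$\operatorname{dist}(c_k,K_n)+1/\kappa(c_k,2^{-k})\le CL_n.$$
At these points and scales, $\kappa$ is unaffected by the extension of $\psi$. Summing, we get
$$\sum_k|c_{k+1}-c_k|+\sum_k1/\kappa(c_k,2^{-k})\le CN.$$
The bound does not depend on $n_0$. Fixing $n_0$ large contradicts Lemma 3(ii). This proves (17).

*Step 4. Return to real time.* Apply (17) a second time, with $\varepsilon_1=\beta^{-1/2}$ in place of $\varepsilon$ and with its own penalty parameter. For small $\zeta$, the values of $\theta$ on the two chains at equal clock times then differ by at most $C\varepsilon_1$. Integrating along the clocks gives
$$|s_i-\bar s_j|\le C\big(|i\tau-j\bar\tau|+\varepsilon_1\big).$$
If $\zeta\le\varepsilon_1$ and $|i\tau-j\bar\tau|\le3\zeta$, then the original penalty satisfies $\lambda_{ij}\le C$. Hence $\|w_i-\bar w_j\|\le C\varepsilon$. If $\bar u$ is an integral solution, let $\bar\tau\to0$. Finally, rename $\varepsilon$. □

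**Definition 8.** A sequence $\{u_n\}$ of trajectories is *approximating at $x$* if $u_n(0)\to x$, infinitely many terms are proximal, and their steps tend to zero. A time $T\ge0$ is *regular for $x$* if every approximating sequence at $x$ converges uniformly on $[0,T]$ to a continuous function.

Interlacing two sequences shows that this function is unique. Trajectories may be restarted at any time, or at any grid time in the proximal case. Hence, if $T$ is regular for $x$ with limit $u$, and $T'$ is regular for $u(T)$, then every time below $T+T'$ is regular for $x$.

Proposition 7 has the following consequence, obtained by comparing each term with a late proximal term.

**(∗)** *Under (G), (O) and (D), an approximating sequence whose radii are eventually bounded away from zero on $[0,T]$ converges uniformly there to a continuous function.*

**Proposition 9.** *Assume (G), (O), (V) and $0\in\mathcal D(A)$. Then some $T>0$ is regular for $0$.*

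*Proof.* Let $-v$ be the element of least norm of $A0$, and put $\nu=\|v\|$. If $\nu=0$, Lemma 2(iii) proves the claim. Suppose $\nu>0$, and let $\{u_n\}$ be approximating at $0$.

*Step 1. The initial direction.* For every $\varepsilon>0$ there is $T_\varepsilon>0$, independent of the sequence, such that
$$\|Ju_n(t)-tv\|\le\varepsilon\nu t+o(1)\qquad(t\le T_\varepsilon), \tag{19}$$
with $o(1)$ uniform in $t$ as $n\to\infty$.

To see this, put $z=R_\sigma0$ and $a=-Jz/\sigma\in Az$. Then $z\ne0$, and $\|a\|\le\nu$ by Lemma 2(iii). As $\sigma\downarrow0$, we have $z\to0$, so all weak cluster points of $a$ lie in $A0$. Minimality then forces $a\to-v$ strongly.

Lemma 2(iii) also gives $\|Ju_n(t)\|\le\nu t+o(1)$. Use (6) or (7) with the pair $(z,a)$, and divide by $\|z\|$. This yields
$$\Big\langle\frac z{\|z\|},Ju_n(t)\Big\rangle\ge t\|a\|-\frac{\nu t\,\psi(\nu t)}{\|z\|}-o(1).$$
Choosing first $\sigma$ and then $T_\varepsilon$ small proves (19).

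*Step 2. Control of backward steps.* Fix a small $\varepsilon_0>0$, and take $T\le T_{\varepsilon_0}$ so small that Lemma 5 applies. Let $0<t_0<T/2$. Consider two late terms of the sequence, the first one proximal, and restart their chains at grid times next to $t_0$. At their grid times $t\le T$, the radii satisfy $|\rho-\nu t|\le2\varepsilon_0\nu t$. The constants $C$ below do not depend on $t_0$ or $\varepsilon_0$.

Use the function $Q$ of Lemma 5. In a backward step, put $d=\log(\rho_i/\rho_{i-1})$, with positive and negative parts $d_\pm$. We have $|d|\le C\varepsilon_0$, and we may assume $|q-1|\le\varepsilon_0$.

For $\rho$ between $\rho_{i-1}$ and $\rho_i$, the factor $\cosh y-1$ is largest at an endpoint. Hence
$$Q(\rho,\bar\rho_j)\le(1+C\varepsilon_0)\max\{G_{ij},G_{i-1,j}\}.$$
By (13) and (16), we first get $G_{ij}\le(1+C\varepsilon_0)G_{i-1,j}$, and then
$$P_{ij}\le P_{i-1,j}\exp(\vartheta_1d_++Cd_-),\qquad\vartheta_1=(1+\vartheta)/2<1.$$
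For $\widehat P_{ij}=P_{ij}/(\rho_i\bar\rho_j)$ this becomes
$$\widehat P_{ij}\le\widehat P_{i-1,j}\exp\big(-(1-\vartheta_1)d+Cd_-\big). \tag{20}$$

Sum over the part of one chain between times $t'<t''$. Then $\sum d\ge\log(t''/t')-C\varepsilon_0$. The function $\nu t-\rho(t)$ is nondecreasing and is bounded in absolute value by $2\varepsilon_0\nu t$. Splitting into intervals on which $t$ doubles, we find
$$\sum d_-\le C\varepsilon_0\big(1+\log(t''/t')\big).$$
If $\varepsilon_0$ is small, the exponents in (20) therefore add up to at most $1$ for each chain. Thus a backward walk decreases $\widehat P$ by a factor of at most $e^2$.

*Step 3. Matching the trajectories.* Given $\varepsilon<\varepsilon_0$, take $t_0\le T_\varepsilon/2$. Consider a pair with $i=0$ or $j=0$. If both times are at most $(1+\varepsilon)t_0$, then (19) gives $\widehat P_{ij}\le C\varepsilon^2$. For the other boundary pairs, the same bound holds once $\beta$ is large.

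Step 2 now gives $\widehat P_{ij}\le C\varepsilon^2$ for all $i,j$. Indeed, a walk starting from a much larger value would keep $P$ bounded below, so it could be continued to the boundary, where it would contradict the bound just obtained.

At equal clock times, therefore, $\|w-\bar w\|\le C\varepsilon$ and $|\theta/\bar\theta-1|\le C\varepsilon$. Integrating along the clocks shows that the corresponding real times differ by at most $C\varepsilon$.

Fix $t_1<T/6$, and take $t_0<t_1/2$ above. We have proved the following for all large $m,n$ with $u_m$ proximal: for each $t\in[t_1/2,2t_1]$ there is $t'$ with
$$|t-t'|+\|Ju_m(t)-Ju_n(t')\|\le C\varepsilon. \tag{21}$$

*Step 4. Convergence.* Start at $t=t_1$ and apply (21) successively along a sparse proximal subsequence, with errors whose sum is less than $t_1/2$. The resulting points $(t,Ju_m(t))$ form a Cauchy sequence. Match every other term with the preceding term of that subsequence, again by (21). We obtain times $t_n\to t_*\in[t_1/2,2t_1]$ for which $u_n(t_n)$ converges.

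Restart at these times. By (19), the radii are bounded away from zero from then until $T$. By (∗), $u_n$ converges uniformly on $[3t_1,T/2]$ to a continuous function. On $[0,3t_1]$ the radii are at most $3\nu t_1+o(1)$. Since $t_1$ is arbitrarily small, $T/2$ is regular for $0$. □

## 5. Convergence Theorems

**Theorem 10.** *Let $H$ be a real Hilbert space, let $\varphi$ satisfy (G) and (O), and let $A$ be maximal monotone. Assume one of the following:*

(a) *$A$ satisfies (D), and $0\notin\overline{\mathcal D(A)}$;*

(b) *$0\in\mathcal D(A)$, and $\varphi$ satisfies (V).*

*Then, for every $x\in\overline{\mathcal D(A)}$, the limit (4) exists in norm, uniformly on bounded time intervals. The function $S(\cdot)x$ is the unique integral solution starting at $x$. The mappings $S(t)$ form a semigroup on $\overline{\mathcal D(A)}$, and $(t,x)\mapsto S(t)x$ is continuous.*

*Proof.* Condition (D) holds in both cases. Let $T^*$ be the supremum of the regular times for $x$, and let $u$ be the corresponding limit. Suppose $T^*<\infty$.

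*Case 1: $u$ is bounded away from $0$ near $T^*$.* This includes the case $T^*=0$, $x\ne0$. After restarting, we may assume that $\|Ju\|\ge4\rho_0>0$ wherever $u$ is defined.

Take $\varepsilon\le\rho_0$ so small that, by (8), a step of size at most $\varepsilon$ in $w$ is followed by one of size less than $\rho_0$. Let $\zeta\le1$ be given by Proposition 7 with $T=T^*+1$. Let $u_n$ be a late term of an approximating sequence.

Suppose the radius of $u_n$ is at least $\rho_0$ on $[0,t]$, where $t\le T^*+\zeta/2$. Compare $u_n(t)$ with a late proximal term at the regular time $\max\{0,t-\zeta\}$. This shows that the radius of $u_n(t)$ is at least $2\rho_0$.

An integral solution, being continuous, therefore cannot leave the region $\rho\ge\rho_0$ by time $T^*+\zeta/2$. Nor can a proximal term jump out of it. Its first step is small by (7), applied with $z\in\mathcal D(A)$ near $x$. For any later step, the preceding one has size at most $\varepsilon$ by Proposition 7, so the step itself has size less than $\rho_0$.

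By (∗), $T^*+\zeta/2$ is regular, a contradiction.

*Case 2: $u$ is not bounded away from $0$ near $T^*$.* Then $0\in\overline{\mathcal D(A)}$, so (b) holds. Lemma 2(iii) shows that $T^*$ is regular and that $u(T^*)=0$. Proposition 9 supplies a larger regular time, again a contradiction.

Thus every time is regular. This gives (4), uniformly on bounded intervals. Summing (7) and passing to the limit gives (6).

Interlacing a given integral solution with proximal trajectories proves uniqueness, and the semigroup law follows. Interlacing the functions $S(\cdot)x_n$, where $x_n\to x$, proves joint continuity. □

If $\psi$ is $C^2$ on $(0,\infty)$, then $\kappa$ is locally bounded and (O) holds. This gives the following consequence.

**Corollary 11.** *Let $1<p<\infty$, and let $A$ be any maximal monotone operator in a real Hilbert space with $0\in\mathcal D(A)$. For every $x\in\overline{\mathcal D(A)}$, the sequence*
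$$\big[(J_p+\tfrac tnA)^{-1}J_p\big]^nx$$
*converges strongly to the value at $t$ of the unique integral solution of $(J_pu)'+Au\ni0$, $u(0)=x$. The same is true for the gauges $t+t^3$, $e^t-1$ and $\log(1+t)$.*

We turn to the necessity of (O). The first task is to build two curves that leave one point and separate, although each of them always moves towards the other. Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$.

**Lemma 12.** *Suppose (G) holds and (O) fails. There are $\rho_*>0$ and curves $w_\pm=Jx_\pm:(0,\sigma_0]\to\mathbb R^3$, piecewise $C^1$ on compact subintervals, with these properties.*

(i) *As $\sigma\downarrow0$, $w_\pm\to w_*:=\rho_*e_1$ and $\dot w_\pm\to\rho_*e_2$.*

(ii) *$\langle x_\mp-x_\pm,\dot w_\pm\rangle>0$ everywhere, for both one-sided derivatives.*

(iii) *For each sign, $\langle x_\mp-x_\pm,\;w_\pm-w_*\rangle>0$ along a sequence of parameters tending to $0$.*

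*Proof.* Let $c_k\to\rho_*>0$ violate (O). Put
$$\delta_k=2^{-k},\qquad\kappa_k=\kappa(c_k,\delta_k),\qquad l_k=|c_k-c_{k+1}|+1/\kappa_k.$$
Then $\sum l_k<\infty$, $\kappa_k\to\infty$, and $\delta_k\le C/\kappa_k\le Cl_k$. Choose $\varepsilon_k\downarrow0$ with $\sum l_k/\varepsilon_k<\infty$.

We describe $w_\pm$ by their radii $\rho_\pm$, latitudes $\phi_\pm$ and longitudes, measured from $e_1$. Both longitudes equal $\sigma$ unless stated otherwise. Put $\gamma=\phi_+-\phi_-$. When the longitudes equal $\sigma$,
$$\langle x_\pm-x_\mp,\dot w_\pm\rangle=(r_\pm-r_\mp\cos\gamma)\dot\rho_\pm\pm r_\mp\rho_\pm\dot\phi_\pm\sin\gamma. \tag{22}$$

The curves consist of stages indexed by large $k$, with stage $k+1$ preceding stage $k$. Stage $k$ ends with $\rho_\pm=c_k-\delta_k$ and $\gamma=K\delta_k$, where $K$ is a large constant. It has three phases.

*Phase 1.* Both radii move together, at speed $\varepsilon_k$, to $c_k-\delta_k$.

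*Phase 2.* Choose $p_k\in(c_k-\delta_k,c_k+\delta_k)$ at which the maximum in (5) is attained. The radii run repeatedly through the cycle with vertices $c_k-\delta_k$, $p_k$, $c_k+\delta_k$. On each edge from $a$ to $b$, first $\rho_+$ moves while $\rho_-$ waits, and then $\rho_-$ follows. Both move at speed $\varepsilon_k$.

In these two phases, put $\mu_k=1/(c_k\psi(c_k))$ and prescribe
$$\pm\gamma\dot\phi_\pm=-\mu_k(r_\pm-r_\mp)\dot\rho_\pm-\delta_k^2. \tag{23}$$
This determines $\gamma$ through
$$\frac d{d\sigma}\frac{\gamma^2}2=-\mu_k(r_+-r_-)(\dot\rho_+-\dot\rho_-)-2\delta_k^2. \tag{24}$$

The integral of $(r_+-r_-)(\dot\rho_+-\dot\rho_-)$ over one edge is
$$2\int_a^b\psi-\big(\psi(a)+\psi(b)\big)(b-a).$$
Over a cycle, these terms add up to twice the signed area of the triangle inscribed in the graph of $\psi$. The area is $(\kappa_k-1)\delta_k^3$. Orient the cycle so that the first term on the right of (24) contributes $2\mu_k(\kappa_k-1)\delta_k^3$.

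Within one cycle, the accumulated contribution of that term is at most $C_0\delta_k^2$ in absolute value, with $C_0$ independent of $K$. Fix $K^2\ge16C_0$. Perform the least number of cycles whose total contribution exceeds $2K^2\delta_k^2$.

At most $C/(\kappa_k\delta_k)$ cycles are needed, and each lasts $8\delta_k/\varepsilon_k$. So the two phases last at most $Cl_k/\varepsilon_k$, and the last term of (24) contributes only $o(\delta_k^2)$. Consequently $\gamma$ stays comparable to $\delta_k$, and $\gamma\ge2K\delta_k$ at the end of Phase 2.

By (23), $|\dot\phi_\pm|\le C\varepsilon_k$. Substituting (23) into (22) gives an expression bounded above by $C\varepsilon_k\delta_k^2-\delta_k^2/C$, which is negative for large $k$. This is (ii) in the first two phases.

*Phase 3.* This phase lasts $\varepsilon_k^{-1/4}\delta_k$. The radii are equal and constant. The latitudes approach each other at equal constant speeds until $\gamma=K\delta_k$. These speeds are comparable to $\varepsilon_k^{1/4}$.

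During this phase, one longitude is changed to $\sigma-\eta(\sigma)$. Here $\eta$ is the symmetric tent function that vanishes at both ends and has height $\varepsilon_k^{1/2}\delta_k$. The lagging curve is $w_+$ for even $k$ and $w_-$ for odd $k$. The cosine of the angle between $w_+$ and $w_-$ is
$$\cos\gamma-\cos\phi_+\cos\phi_-(1-\cos\eta).$$
Hence
$$\langle x_\pm-x_\mp,\dot w_\pm\rangle\le-\varepsilon_k^{1/4}\delta_k/C+C\varepsilon_k^{1/2}\delta_k<0.$$

The durations of the stages are summable. We place them consecutively on $(0,\sigma_0]$ and integrate the latitudes from $\phi_\pm(0)=0$. Properties (i) and (ii) now hold.

It remains to check (iii) at the peak of the tent in stage $k$. There $\sigma\ge\delta_k/\varepsilon_k$. The mean latitude has moved at speed at most $C\varepsilon_k$, since it is constant in every third phase. Hence $|\phi_\pm|\le C\varepsilon_k\sigma$. If $w_+$ is the lagging curve and $r$ is the common value of $r_\pm$, then
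$$\begin{aligned}
\frac{\langle x_--x_+,w_+-w_*\rangle}r&\ge\rho_*\big(\cos\phi_+\cos(\sigma-\eta)-\cos\phi_-\cos\sigma\big)-C\delta_k^2\\
&\ge\sigma\delta_k\big(\varepsilon_k^{1/2}/C-C\varepsilon_k\big)>0.
\end{aligned}$$
The other sign is identical. □

**Theorem 13.** *Let $\dim H\ge3$, and suppose that $\varphi$ satisfies (G) but not (O). There is a proper, convex, lower semicontinuous function $f$ such that $A=\partial f$ has the following properties.*

(i) *$\mathcal D(A)$ is bounded, has an interior point, and $0\notin\overline{\mathcal D(A)}$.*

(ii) *For some $x_*\in\overline{\mathcal D(A)}$, the sequence $R_{1/n}^nx_*$ takes each of two distinct values infinitely often.*

(iii) *Problem (3) has two distinct solutions starting at $x_*$, and $Ju$ is absolutely continuous for both.*

*Proof.* Place the curves of Lemma 12 in $H$, and put $x_*=J^{-1}w_*$. We shall shorten $(0,\sigma_0]$ as needed.

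*Step 1. Polygonal curves.* Choose nodes $\sigma_0>\sigma_1>\cdots\to0$ that include the parameters of Lemma 12(iii) lying below $\sigma_0$. Call those nodes *marked*, each with its sign. Put
$$w_m^\pm=w_\pm(\sigma_m),\qquad x_m^\pm=J^{-1}w_m^\pm,\qquad v_m^\pm=w_{m-1}^\pm-w_m^\pm.$$
Let $\Gamma_m^\pm=J^{-1}[w_m^\pm,w_{m-1}^\pm]$. The union $\Gamma^\pm$ of these arcs is oriented towards $x_0^\pm$.

If the partition is locally fine enough, Lemma 12(ii) and (iii) give
$$\langle x_{m+1}^\mp-x_{m-1}^\pm,v_m^\pm\rangle>0,\qquad\langle x_{m+1}^\mp-x_m^\pm,w_m^\pm-w_*\rangle>0. \tag{25}$$
The second inequality is asserted only at nodes marked with the sign $\pm$.

Let $V$ be the cone of vectors making an angle of at most $\pi/6$ with $e_2$. Along a polygon,
$$\dot x=\dot w/\theta+O(|\dot\rho|),\qquad\dot\rho=o(\|\dot w\|)\quad\text{as }\sigma\downarrow0.$$
So we may assume that the vectors $v_m^\pm$ and $w_m^\pm-w_*$, and almost all tangent vectors of $\Gamma^\pm$, lie in $V$. We may also assume that both curves lie in the interior of a closed ball $B$ centered at $x_*$, with $0\notin B$.

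*Step 2. Affine functions.* We choose successively numbers $T_1>\tau_1>T_2>\tau_2>\cdots$, all of them powers of $1/2$, with $T_1\le1/4$. Starting from $F^\pm(x_0^\pm)=0$, define
$$L_m^\pm(x)=F^\pm(x_{m-1}^\pm)-\frac{\langle x-x_{m-1}^\pm,v_m^\pm\rangle}{T_m},\qquad F^\pm=L_m^\pm\ \text{ on }\Gamma_m^\pm.$$
The function $F^\pm$ is nonnegative and decreases along $\Gamma^\pm$. At a node marked $\pm$, define also
$$\widetilde L_m^\pm(x)=F^\pm(x_m^\pm)-\frac{\langle x-x_m^\pm,w_m^\pm-w_*\rangle}{\tau_m}.$$

Take each new parameter so small that the following hold.

1. Each new gradient has at least twice the norm of every gradient defined with an earlier parameter.
2. Each new function of index $m$ and sign $\pm$ is nonpositive at $x_{m+1}^\mp$. This is possible by (25).
3. Both numbers $F^\pm(x_m^\pm)$ exceed the supremum on $B$ of every function of index less than $m$.

We claim that each of these affine functions $L$ satisfies $L\le F^\pm$ on $\Gamma^\pm$, for both signs. Suppose $L$ has index $m$ and sign $+$.

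Each affine function decreases along either curve, per unit length, at a rate between half the norm of its gradient and that norm. By requirement 1, $L-F^+$ is therefore nondecreasing before the arc or node defining $L$, and nonincreasing after it. It vanishes on that arc or node, so $L\le F^+$ on $\Gamma^+$.

On $\Gamma^-$, requirement 2 gives $L\le0\le F^-$ from $x_{m+1}^-$ onwards. Before that point, requirement 3 gives $L\le F^-(x_{m+1}^-)\le F^-$. The other sign is symmetric, and the claim follows.

*Step 3. The convex function.* On $B$, let $f$ be the supremum of $0$ and all these affine functions. Off $B$, put $f=+\infty$. Then $f=F^\pm$ on $\Gamma^\pm$. Also $f=0$ on $(x_0^++V)\cap B$, which proves (i). Furthermore,
$$-\frac{v_m^\pm}{T_m}\in\partial f(x)\ \ (x\in\Gamma_m^\pm),\qquad0\in\partial f(x_0^\pm),$$
and at a node marked $\pm$,
$$\frac{w_*-w_m^\pm}{\tau_m}\in\partial f(x_m^\pm).$$

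Take such a node and use the step $\tau_m$. The first resolvent step sends $x_*$ to $x_m^\pm$. The iterates then traverse $\Gamma_m^\pm,\dots,\Gamma_1^\pm$, using exactly $T_j/\tau_m$ steps on $\Gamma_j^\pm$, and stop at $x_0^\pm$. The total time is less than $1$. Hence
$$R_{1/n}^nx_*=x_0^\pm\qquad\text{for }n=1/\tau_m.$$
Both signs occur infinitely often, and $x_0^+\ne x_0^-$ by Lemma 12(ii). This proves (ii).

Finally, traverse each segment $[w_m^\pm,w_{m-1}^\pm]$ at constant speed in time $T_m$, and then remain at $w_0^\pm$. This gives the two solutions in (iii). □

Theorems 10 and 13 together give the characterization.

**Corollary 14.** *Let $\dim H\ge3$ and assume (G). The following are equivalent.*

(a) *The gauge satisfies (O).*

(b) *For every maximal monotone $A$ satisfying (D) and $0\notin\overline{\mathcal D(A)}$, the limit (4) exists for all $x\in\overline{\mathcal D(A)}$ and $t>0$.*

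(c) *For every such $A$ and $x$, there is at most one integral solution starting at $x$.*

*The equivalence is unchanged if (b) and (c) are restricted to subdifferentials, or if the limit in (b) is understood weakly.*

**Example 15.** All gauges in this example are assumed to satisfy (G).

(a) Suppose $\psi'$ has, on each compact subinterval of $(0,\infty)$, a concave modulus of continuity $\omega$ with $\int_0dt/\omega(t)=\infty$. Then $\kappa(c,\delta)\le1+C\omega(\delta)/\delta$, so (O) holds. Thus (O) extends Osgood's condition [14].

(b) Let $\psi(s)=s+(s-1)^2\big|\log|s-1|\big|^b$ near $s=1$, where $b>0$, and let $\psi$ be smooth elsewhere. Then $\kappa(1,\delta)=1+|\log\delta|^b$ for small $\delta$, and $\psi'$ has modulus $Ct|\log t|^b$. Hence (O) holds exactly when $b\le1$.

(c) A corner of $\psi$ at $c>0$ gives $\kappa(c,\delta)\ge1/(C\delta)$. So (O) fails for every piecewise linear gauge that is not linear.

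(d) Let $\chi\ne0$ be smooth and supported in $[1,2]$, with $|\chi'|\le1/2$. Put $d_1=1/10$, $d_{n+1}=e^{-1/d_n}$ and
$$\psi(s)=s+\sum_nd_n\,\chi\Big(\frac{s-1}{d_n}\Big).$$
This function is not differentiable at $1$. For $d_{n+1}^{1/2}\le\delta\le d_{n+1}^{1/4}$, however, $\kappa(c,\delta)\le C/d_n$ for all $c$. This range contains at least $1/(Cd_n)$ dyadic scales. Hence (O) holds.

**Example 16.** Uniform convexity and uniform smoothness cannot replace the Hilbert structure, even for the normalized duality mapping.

Let $N$ be a norm on $\mathbb R^2$, symmetric in both axes, whose unit circle is a $C^1$ oval made of four circular arcs with two different radii. Give $X=\mathbb R\times\mathbb R^3$ the norm $N(t,\|x\|)$. This space is uniformly convex and uniformly smooth. The function $\varphi(r)=\frac12\partial_rN(1,r)^2$ is a gauge that satisfies (G) and has a corner.

Take $f$ from Theorem 13, regard it as a function on $\{1\}\times\mathbb R^3$, and extend it by $+\infty$. On that hyperplane, its resolvents for the normalized duality mapping of $X$ are the $\varphi$-resolvents of $\partial f$. The exponential formula therefore fails in $X$.

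**Remark 17.** The characterization is limited to the class described in Corollary 14. We do not treat gauges that violate (G), operators that violate (D), or the case $0\in\overline{\mathcal D(A)}\setminus\mathcal D(A)$. Theorem 10 holds in every dimension, but we prove the necessity of (O) only from dimension three onwards.

## References

[1] L.-W. Kuo and D. R. Sahu, "Bregman distance and strong convergence of proximal-type algorithms," *Abstract and Applied Analysis*, vol. 2013, 2013.

[2] H. H. Bauschke, J. M. Borwein, and P. L. Combettes, "Bregman monotone optimization algorithms," *SIAM Journal on Control and Optimization*, vol. 42, pp. 596–636, 2003.

[3] Y. Kōmura, "Nonlinear semi-groups in Hilbert space," *Journal of the Mathematical Society of Japan*, vol. 19, pp. 493–507, 1967.

[4] M. G. Crandall and T. M. Liggett, "Generation of semi-groups of nonlinear transformations on general Banach spaces," *American Journal of Mathematics*, vol. 93, pp. 265–298, 1971.

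[5] O. Grange and F. Mignot, "Sur la résolution d'une équation et d'une inéquation paraboliques non linéaires," *Journal of Functional Analysis*, vol. 11, pp. 77–92, 1972.

[6] E. DiBenedetto and R. E. Showalter, "Implicit degenerate evolution equations and applications," *SIAM Journal on Mathematical Analysis*, vol. 12, pp. 731–751, 1981.

[7] A. Mielke and F. Theil, "On rate-independent hysteresis models," *NoDEA*, vol. 11, pp. 151–189, 2004.

[8] A. Mielke and R. Rossi, "Existence and uniqueness results for a class of rate-independent hysteresis problems," *Mathematical Models and Methods in Applied Sciences*, vol. 17, pp. 81–123, 2007.

[9] P.-C. Aubin-Frankowski, G. E. Sodini, and U. Stefanelli, "Evolution variational inequalities with general costs," arXiv:2505.00559, 2025.

[10] S. Shimoyama, "Mirror flows and $p$-Laplacian eigenvalue problems on metric measure spaces," arXiv:2606.16376, 2026.

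[11] P. W. Jones, "Rectifiable sets and the traveling salesman problem," *Inventiones Mathematicae*, vol. 102, pp. 1–15, 1990.

[12] R. Nock, A. K. Menon, and C. S. Ong, "A scaled Bregman theorem with applications," arXiv:1607.00360, 2016.

[13] Y. Kobayashi, "Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups," *Journal of the Mathematical Society of Japan*, vol. 27, pp. 640–665, 1975.

[14] R. P. Agarwal and V. Lakshmikantham, *Uniqueness and Nonuniqueness Criteria for Ordinary Differential Equations*, World Scientific, Singapore, 1993.

[15] H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Analysis*, vol. 57, pp. 35–61, 2004.

[16] P. Bénilan, *Équations d'évolution dans un espace de Banach quelconque et applications*, Thèse d'État, Orsay, 1972.
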